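# Mean Residence Times in Noisy Phase Models with Large Time Delayed Coupling: an Eyring–Kramers Law for Pairs and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase oscillators with a large coupling delay can have many stable phase-locked solutions, and noise makes them hop from one to another. We determine how long such a solution survives. We treat two mutually coupled oscillators and, more generally, unidirectional rings, with bounded smooth interaction functions and independent additive white noises of equal strength. The phase-locked solutions are the critical points of an explicit potential in finitely many variables. For a nondegenerate well whose exits are nondegenerate separating saddles, we prove an Eyring–Kramers formula for the stationary mean residence time as the noise vanishes. Its prefactor contains the positive root of the characteristic equation at each saddle. The delay must stay away from zero, but it may grow arbitrarily fast, provided that the assumptions on the well hold in the limit. For fixed parameters, the same formula gives the mean first exit time from histories near the stable solution, and the exit time is asymptotically exponential. For identical oscillators with a periodic interaction function and fixed noise, we also prove that the phase diffusion constant stays above an explicit positive bound as the delay grows, although linearization predicts that it tends to zero. The results are applied to a Morris–Lecar interaction function.

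## 1 Introduction

Signals between neurons, lasers or electronic oscillators take time to arrive. If this time is comparable with the inverse of the coupling strength, it survives phase reduction as an explicit delay [2]. For two identical oscillators with frequency $\Omega$, coupling strength $\epsilon$ and delay $\tau$, the reduced equations are

$$\frac{d\varphi_i}{dt}=\frac1\Omega H\big(\varphi_j(t-\eta)-\varphi_i(t)-\Omega\tau\big),\qquad \{i,j\}=\{1,2\},\quad \eta=\epsilon\Omega\tau. \tag{1.1}$$

Al-Darabsah and Campbell [1] classified the linear stability of the phase-locked solutions of (1.1) for general $H$, extending the sinusoidal case of Schuster and Wagner [3]. When $\eta$ is large they find many coexisting stable in-phase and anti-phase solutions. In their Morris–Lecar example these are accompanied by unstable out-of-phase solutions. Linear stability does not say which of the stable solutions a noisy system will occupy, or for how long.

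This question has mostly been studied by approximation and simulation. Mode hopping in lasers with delayed feedback was described by an effective potential in [4, 5]. D'Huys, Jüngling and Kinzel [6] replaced delay coupled phase oscillators by a Langevin equation without delay, from which they computed frequency distributions and residence times; see also [7]. Their paper is the closest to ours. Linearization about one locked solution predicts that delayed feedback suppresses phase diffusion [8], while switching between two solutions was found in [9] to enhance it.

The rigorous theory of delay equations with small Brownian noise gives large deviation estimates, and hence information on the logarithm of an exit time [10, 11, 12]. The delay is fixed, and the exponent is defined by a variational problem over paths. Sharp asymptotics, that is, Eyring–Kramers formulas, are known for reversible diffusions [13], for classes of nonreversible diffusions [14, 15] and for some parabolic equations [16]. We know of no proof of such a formula for a nonlinear delay equation. The state space is infinite dimensional, and the noise acts only on the endpoint of the history.

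This paper has two aims. The first is to prove that, for (1.1) with additive noise of strength $\sigma$ and for unidirectional rings, the stationary mean residence time $\overline T$ near a stable phase-locked solution $m$ satisfies

$$\frac1{\overline T}=(1+o(1))\sum_j\frac{\lambda_j}{2\pi}\sqrt{\frac{\det V''(m)}{|\det V''(z_j)|}}\;e^{-(V(z_j)-V(m))/\sigma^2},\qquad\sigma\to0. \tag{1.2}$$

Here $V$ is the potential (2.2), the $z_j$ are the unstable phase-locked solutions on the rim of the well of $m$, and $\lambda_j$ is the positive characteristic root at $z_j$. We assume that $\eta$ tends to a limit in $(0,\infty]$ and that the limiting well is nondegenerate with separating saddles; see (H1) and (H2) in Section 4. No relation between $\eta$ and $\sigma$ is required. This matters because, for identical oscillators, the number of locked frequencies that share the stationary mass grows like $\sigma\sqrt\eta$ (see (5.2)). For fixed parameters we also obtain the mean and the limit law of the first exit time. The second aim is to show that, for identical oscillators at fixed noise, the phase diffusion constant does not tend to zero as $\eta\to\infty$.

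Several ideas come from elsewhere. The form of the prefactor in (1.2) is the one proposed by Langer [17] and, for friction with memory, by Grote and Hynes [18]. For sinusoidal coupling the potential appears in [4, 5, 6]. The stationary law that we use is a delay analogue of the Burke property of O'Connell and Yor [19, 20]. Our estimates are uniform in the delay because of a forward–backward martingale decomposition in the manner of Lyons and Zheng [21]. Counting transitions along a stationary path is the viewpoint of transition path theory [22].

Section 2 introduces the model and its stationary law. Section 3 relates stability to the potential. Section 4 proves (1.2) and the results for fixed delay. Section 5 treats identical oscillators with large delay, and Section 6 discusses the scope of the results.

## 2 Phase Model

Let $n\ge1$ and $\eta,\sigma>0$. We study

$$d\varphi_i(t)=h_i\big(\varphi_{i-1}(t-\eta)-\varphi_i(t)\big)\,dt+\sigma\,dW_i(t),\qquad i\in\mathbb Z/n\mathbb Z, \tag{2.1}$$

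where the phases are real valued and the $W_i$ are independent standard Brownian motions. The $h_i$ are $C^2$ and are bounded together with their first two derivatives. For comparison we also allow linear $h_i$ in Propositions 2.1 and 4.1. Model (1.1) corresponds to $n=2$ and $h_1=h_2=\Omega^{-1}H(\cdot-\Omega\tau)$. The case $n=1$ is an oscillator with delayed feedback. Detuning can be included as constants in the $h_i$.

Put $(Px)_i=x_{i-1}$, $\mathbf 1=(1,\dots,1)^T$, and

$$y(t)=P\varphi(t-\eta)-\varphi(t),\qquad U(y)=\sum_i\int_0^{y_i}h_i,\qquad h=\nabla U .$$

Then (2.1) reads $d\varphi=h(y)\,dt+\sigma\,dW$. The *reversed ring* is the same system with $P^{-1}$ in place of $P$. Everything proved below applies to it as well. Define

$$\omega(y)=-\frac{\mathbf 1\cdot y}{n\eta},\qquad V(y)=U(y)+\frac{(\mathbf 1\cdot y)^2}{2n\eta},\qquad \pi(dy)=e^{-V(y)/\sigma^2}dy. \tag{2.2}$$

The number $\omega(y(t))$ is the frequency deviation, averaged over the oscillators and over the last delay interval. Since $\nabla V=h(y)-\omega(y)\mathbf 1$, the phase-locked solutions $\varphi(t)=\omega t\mathbf 1+\text{const}$ of the noiseless system correspond, up to a common phase shift, to the critical points of $V$.

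A history, taken modulo a common phase shift, is described by the *state*

$$X_t=(y(t),b_t),\qquad b_t(s)=\varphi(t+s)-\varphi(t)-s\,\omega(y(t))\mathbf 1,\quad -\eta\le s\le0 .$$

Here $y$ ranges over $\mathbb R^n$, and $b$ ranges over the continuous paths with $b(0)=0$ and $\mathbf 1\cdot b(-\eta)=0$. We use the supremum norm. The phase-locked states are the pairs $(z,0)$ with $\nabla V(z)=0$.

Let $\beta$ be a standard Brownian motion in $\mathbb R^n$, run backwards from $\beta(0)=0$ and conditioned on $\mathbf 1\cdot\beta(-\eta)=0$. Define the possibly infinite measure

$$\mu=\pi\otimes\operatorname{Law}(\sigma\beta).$$

**Proposition 2.1** (Stationary law and time reversal)**.** *The measure $\mu$ is invariant for (2.1). Suppose that $X_0$ is distributed according to $\mu$, and let $T>0$.*

*i. The path $\hat\varphi(t)=-P\varphi(T-\eta-t)$, $-\eta\le t\le T$, is a solution of the reversed ring with initial distribution $\mu$, and $\hat y(t)=y(T-t)$.*

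*ii. Let $\hat W$ be the noise of this solution. For $F\in C^2(\mathbb R^n)$ set $M(t)=\sigma\int_0^t\nabla F(y)\cdot dW$ and $\hat M(t)=\sigma\int_0^t\nabla F(\hat y)\cdot d\hat W$. Then for $0\le s\le t\le T$,*

$$F(y(t))-F(y(s))=\big[\hat M(T-s)-\hat M(T-t)\big]-\big[M(t)-M(s)\big]. \tag{2.3}$$

The proof is in the Appendix. By the proposition and the Markov property, the following construction gives a shift invariant measure $\mathbb P$ on paths $y:\mathbb R\to\mathbb R^n$. Draw $X_0$ from $\mu$ and solve (2.1) for $t\ge0$. Solve the reversed ring from the history $-P\varphi(-\eta-\cdot)$ with independent noise, and put $y(-t)=\hat y(t)$. We write $\mathbb E$ for integration with respect to $\mathbb P$. Conditionally on $y(0)$, the measure $\mathbb P$ is a probability.

For identical oscillators, stationary quantities are long time averages along a single trajectory.

**Proposition 2.2.** *Suppose that the $h_i$ are equal and $2\pi$-periodic. Take the phases modulo $2\pi$, that is, take $y$ modulo $\Lambda=\{2\pi k:k\in\mathbb Z^n,\ \mathbf 1\cdot k=0\}$. Then $\mu$ has finite mass. The law of $X_t$ converges to the normalization of $\mu$ exponentially fast in total variation, uniformly in $X_0$.*

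*Proof.* The function $V$ is $\Lambda$-periodic and grows quadratically in $\mathbf 1\cdot y$, so the mass is finite.

Let $\mathfrak m$ be the normalized measure $\mu$ for $h=0$. Without drift, $X_{\eta+1}$ has a density with respect to $\mathfrak m$ that is bounded below, because the heat kernel on the torus is positive at time $1$. The drift is bounded, so Girsanov's theorem and the Cauchy–Schwarz inequality give $\operatorname{Prob}(X_{\eta+1}\in B)\ge c\,\mathfrak m(B)^2$ for all $B$ and $X_0$, with $c>0$. Apply this to $B$ for one initial state and to $B^c$ for another. The two probabilities of $B$ then differ by at most $1-c/2$. Hence the transition kernel is a strict contraction in total variation. ∎

## 3 Stability

In this section $\sigma=0$. Let $z$ be a critical point of $V$, and put $a_i=h_i'(z_i)$ and $A=\operatorname{diag}(a_i)$. Then $V''(z)=A+\mathbf 1\mathbf 1^T/(n\eta)$. With $\Delta(s)=sI+(I-e^{-s\eta}P)A$, the characteristic equation is

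$$\det\Delta(s)=\prod_i(s+a_i)-e^{-ns\eta}\prod_ia_i=0. \tag{3.1}$$

It is the same for the reversed ring.

**Proposition 3.1.** *Suppose that $\det V''(z)\ne0$. Then $0$ is a simple root of (3.1), and there is no other root on the imaginary axis. The number of roots with positive real part, counted with multiplicity, is the Morse index of $V$ at $z$. If the index is one, the unstable root $\lambda$ is real, and every nonzero real null vector $v$ of $\Delta(\lambda)$ satisfies $v\cdot V''(z)v<0$.*

*Proof.* Direct calculation gives $(\det\Delta)'(0)=n\eta\det V''(z)$. For imaginary $s\ne0$ we have $\prod|s+a_i|>\prod|a_i|$, so $s$ is not a root. Roots with $\operatorname{Re}s\ge0$ satisfy $|s|\le2\max|a_i|$. Both the root count and the index are therefore locally constant in $A$, and we may assume $\det A\neq0$.

Let $k$ be the number of negative $a_i$. Multiply the exponential term in (3.1) by $\theta\in[0,1)$. There are then no imaginary roots, so there are $k$ roots in the right half plane. As $\theta\to1$, one root tends to zero, and it is asymptotic to
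$$-\frac{(1-\theta)\det A}{n\eta\det V''(z)}.$$
Thus (3.1) has $k$ unstable roots if $\det A$ and $\det V''(z)$ have the same sign, and $k-1$ otherwise. The index obeys the same rule, since $V''(z)$ is a positive rank one perturbation of $A$.

Finally, put $p=Av$ and $q=e^{-\lambda\eta}$. Then $\lambda v=-(I-qP)p$, so $p\ne0$ and

$$v\cdot V''(z)v=v\cdot p+\frac{(\mathbf 1\cdot v)^2}{n\eta}\le-\frac{1-q}{\lambda}\Big(1-\frac{1-q}{\lambda\eta}\Big)|p|^2<0 .\qquad∎$$

**Remark 3.1.** For $n=2$ we have $2\eta\det V''(z)=a_1+a_2+2\eta a_1a_2$. This is the combination that appears in the stability criteria of [1].

The variable $y$ solves $\dot y=Ph(y(t-\eta))-h(y(t))$, a system of the type studied by Cooke and Yorke [23]. We need the following elementary property.

**Proposition 3.2.** *Along a solution, for $t\ge\eta$, the function $\mathcal E(t)=U(y(t))+\frac12\int_{t-\eta}^t|\dot\varphi|^2ds$ satisfies*

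$$\mathcal E(t)\ge V(y(t)),\qquad \dot{\mathcal E}=-\tfrac12|\dot y|^2 .$$

*If $y$ stays in a compact set containing finitely many critical points of $V$, then $X_t$ converges to a phase-locked state.*

*Proof.* The inequality follows from $\mathbf 1\cdot y(t)=-\int_{t-\eta}^t\mathbf 1\cdot\dot\varphi\,ds$ and Cauchy–Schwarz. The identity follows from $\nabla U(y)=\dot\varphi(t)$ and $\dot y=P\dot\varphi(t-\eta)-\dot\varphi(t)$.

If $y$ is bounded, then $\dot y$ is square integrable and uniformly continuous, so it tends to zero. Every limit point $\bar y$ therefore satisfies $Ph(\bar y)=h(\bar y)$ and $\mathbf 1\cdot\bar y=-\eta\,\mathbf 1\cdot h(\bar y)$. This means that $\nabla V(\bar y)=0$. The limit set is connected, so it is a point. Then $\dot\varphi=h(y)$ converges as well, and $b_t\to0$. ∎

## 4 Residence times

We let $\sigma\to0$ along an arbitrary sequence. The delay and the functions $h_i$ may vary along it, subject to the following assumption.

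**(H1)** We have $\eta\to\eta_*\in(0,\infty]$. Each $h_i$ converges uniformly on $\mathbb R$, together with its first two derivatives.

Then $V$ converges in $C^3$ on compact sets to a function $V_*$, whose quadratic term is absent if $\eta_*=\infty$. The second assumption describes a well of $V_*$.

**(H2)** The set $\mathcal W$ is a bounded component of $\{V_*<c\}$. The critical points in $\overline{\mathcal W}$ are a nondegenerate minimum $m^*$ and nondegenerate saddles $z_1^*,\dots,z_J^*\in\partial\mathcal W$ of index one, with $J\ge1$. Each saddle is *separating*: it also lies on the boundary of another component of $\{V_*<c\}$.

Fix a closed ball $K\subset\mathcal W$ centred at $m^*$. Fix a bounded open set $D\supset\overline{\mathcal W}$ such that $\overline D$ contains no further critical point and $m^*$ is the only minimizer of $V_*$ on $\overline D$. Any thin neighbourhood of $\overline{\mathcal W}$ will do.

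Let $m$ and $z_j$ be the critical points of $V$ that converge to $m^*$ and $z_j^*$, and let $\lambda_j$ be the positive root of (3.1) at $z_j$. Put

$$r_j=\frac{\lambda_j}{2\pi}\sqrt{\frac{\det V''(m)}{|\det V''(z_j)|}}\;e^{-(V(z_j)-V(m))/\sigma^2},\qquad r=\sum_jr_j. \tag{4.1}$$

Let $e_j$ be the unit eigenvector for the negative eigenvalue of $V_*''(z_j^*)$ that points away from $\mathcal W$.

A *sojourn* is a maximal time interval on which $y\in D$ and during which $y$ visits $K$. Its *escape* is the closed interval from the last visit to $K$ to the end of the sojourn. Sojourns are bounded almost everywhere. Indeed, given the past, the event $y(t+\eta)\in D$ confines $W(t+\eta)-W(t)$ to a ball of fixed radius, and the same holds in reversed time.

Suppose that to each path we attach a family of time intervals with disjoint interiors, each with a marked point, in a way that commutes with time shifts. The *intensity* of the family is $\mathbb E\,\#\{\text{marks in }[0,1)\}$. We use Campbell's formula, which follows from stationarity and Tonelli's theorem. It says that if $w(t)\ge0$ is stationary and vanishes outside the intervals, then $\mathbb E\,w(0)$ is the intensity obtained by counting each interval $I$ with weight $\int_Iw\,dt$. In particular, the intensity does not depend on the marks.

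Let $\nu$ be the intensity of sojourns, which is also that of escapes. For a property $B$ of sojourns, let $\mathbb P^0(B)$ be the intensity of those having it, divided by $\nu$. The *mean residence time* is the $\mathbb P^0$-mean of the length of a sojourn:

$$\overline T=\frac{\mathbb P(0\text{ lies in a sojourn})}{\nu}. \tag{4.2}$$

In the setting of Proposition 2.2, the ergodic theorem shows that $\overline T$ is almost surely the long run average length of the sojourns in the $\Lambda$-translates of the well, from any initial history.

### 4.1 Counting crossings

The constant in the next estimate does not depend on the delay.

**Proposition 4.1.** *Let $S\subset\mathbb R^n$ be closed, and let $S^\sigma$ be its open $\sigma$-neighbourhood. Consider a family of intervals in each of which $y$ visits both $S$ and the complement of $S^\sigma$. Its intensity is at most $C\pi(S^\sigma)$. The intervals in which $y$ spends a total time at most $\ell$ in $S^\sigma$ have intensity at most $C\ell\,\pi(S^\sigma)$. Here $C$ depends only on $n$.*

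*Proof.* Take a smooth $F:\mathbb R^n\to[0,1]$ with $F=1$ on $S$, $F=0$ outside $S^\sigma$, and $|\nabla F|\le C/\sigma$. Call a compact interval a crossing if $F(y)$ takes the values $0$ and $1$ at its two ends and neither value inside. Each interval of the family contains a crossing. For the second claim, it contains one of length at most $\ell$.

By (2.3), on each crossing inside $[0,T]$ one of the martingales $M,\hat M$ changes by at least $1/2$. Let $\theta_0=0$, and let $\theta_{k+1}$ be the first time after $\theta_k$ at which $|M-M(\theta_k)|=1/16$. An interval on which $M$ changes by $1/2$ contains two consecutive times $\theta_k,\theta_{k+1}$ with $k\ge1$. Optional stopping and stationarity give

$$\mathbb E\,\#\{k\ge1:\theta_k\le T\}\le256\,\mathbb E\langle M\rangle_T=256\,\sigma^2T\int|\nabla F|^2d\pi\le CT\pi(S^\sigma).$$

Since $d\langle M\rangle\le C\,dt$, the conditional probability at time $\theta_k$ that $\theta_{k+1}-\theta_k\le\ell$ is at most $C\ell$. The same estimates hold for $\hat M$ in the filtration of the reversed ring. Divide the resulting bounds on the numbers of crossings by $T$, and let $T\to\infty$. ∎

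### 4.2 Solutions near a saddle

Fix one saddle and drop the index $j$. Condition on $y(0)=z+\sigma x$. Put $Y=y-z$ and $g(Y)=h(z+Y)-h(z)=AY+O(|Y|^2)$. Integrating (2.1) gives, for $t\ge0$,

$$Y=\sigma f-k*g(Y),\qquad k(t)=I-P\,1_{\{t\ge\eta\}}, \tag{4.3}$$

where $*$ denotes convolution on $[0,t]$ and

$$f(t)=x+(t\wedge\eta)\,\omega(x)\mathbf 1+P\big[\beta((t\wedge\eta)-\eta)-\beta(-\eta)\big]-W(t)+PW((t-\eta)_+).$$

Write $\|f\|=\sup_{t\ge0}|f(t)|/(1+t)$. On $[0,\eta]$ the bracket has the law of $B(t)-t(n\eta)^{-1}(\mathbf 1\cdot B(\eta))\mathbf 1$, with $B$ a Brownian motion. Since $\eta$ is bounded below, $\|f\|$ is bounded in probability, uniformly along the sequence and for bounded $x$.

Let $Z$ solve the linearized equation $Z=f-k*AZ$. Then $Z=f+\mathcal R*f$, where $\mathcal R$ has Laplace transform $s\Delta(s)^{-1}-I$.

The matrices $\Delta(s)$ converge locally uniformly in $\operatorname{Re}s>0$. If $\eta_*=\infty$, the limit is $sI+V_*''(z^*)$. In either case the determinant of the limit has exactly one zero $\lambda_*$ in this half plane, and it is simple. Hence $\lambda\to\lambda_*$. The residue of $\Delta^{-1}$ at $\lambda$ has the form $vw^T$, where $|v|=1$, $v\to v_*$ and $w\to w_*\neq0$. We have $v_*\cdot V_*''(z^*)v_*<0$, by Proposition 3.1 if $\eta_*<\infty$ and directly otherwise. We can therefore choose the signs so that $e\cdot v_*>0$.

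Put $\gamma=\lambda_*/2$. The transform of $\mathcal R+kA$ is $O(|s|^{-2})$ for large $|s|$ in $\operatorname{Re}s\ge\gamma$, uniformly along the sequence. Moving the inversion contour to $\operatorname{Re}s=\gamma$ gives $\mathcal R(t)=\lambda e^{\lambda t}vw^T+O(e^{\gamma t})$. Consequently, with uniform constants,

$$Z(t)=\zeta e^{\lambda t}v+O(\|f\|e^{\gamma t}),\qquad \zeta=\lambda\int_0^\infty e^{-\lambda s}\,w\cdot f(s)\,ds. \tag{4.4}$$

The contribution of $W$ to $\zeta$ is $-w\cdot(I-e^{-\lambda\eta}P)\int_0^\infty e^{-\lambda s}dW$. It is Gaussian, it is independent of $\beta$, and its variance is bounded away from zero.

The sign of $\zeta$ decides where the nonlinear solution goes. Let $t_\sigma=\lambda^{-1}\log(1/\sigma)$, and let $T_1$ be the first time at which $y\in K$ or $y\notin D$.

**Proposition 4.2.** *The following hold uniformly for bounded $x$.*

*i. With probability tending to one, $T_1\le2t_\sigma$, the path stays more than $\sqrt\sigma$ from the other saddles on $[0,T_1]$, and $y(T_1)\in K$ if and only if $\zeta<0$.*

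*ii. If $\chi$ is Lipschitz with compact support, then $\int_0^{T_1}\chi(Y/\sigma)\,dt-\int_0^\infty\chi(Z)\,dt\to0$ in probability.*

*iii. Suppose that $\eta$ and the $h_i$ are fixed, and take any neighbourhood of $(m,0)$. Outside an event of vanishing probability, $\zeta<0$ implies that $X_t$ enters this neighbourhood before time $2t_\sigma$ and before $y$ leaves $D$.*

*Proof.* For large $C_1$, the conditions $\|f\|+\|W\|\le C_1$ and $|\zeta|\ge1/C_1$ hold with probability close to one. It suffices to prove the conclusions for every deterministic sequence of data satisfying them. We may pass to subsequences, so assume that $\zeta\to\zeta_*\ne0$.

From (4.3) and the bound on $\mathcal R$,

$$|Y(t)-\sigma Z(t)|\le C\int_0^te^{\lambda(t-s)}|Y(s)|^2ds .$$

Since $|Z(t)|\le Ce^{\lambda t}$, a continuity argument gives a $\delta_1>0$, depending on $C_1$, such that

$$|Y(t)-\sigma Z(t)|\le C\sigma^2e^{2\lambda t}\qquad\text{while }\sigma e^{\lambda t}\le\delta_1. \tag{4.5}$$

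If $\delta_1$ is small, then during this period $y$ stays in a small neighbourhood of $z$. Moreover, $|Y(t)|\ge\sigma e^{\lambda t}/(2C_1)$ from some time $t_0(C_1)$ until the end of the period.

The functions $Y-\sigma f$ are uniformly Lipschitz, and $\sigma f(t_\sigma+\cdot)\to0$ locally uniformly. Along a subsequence, $Y(t_\sigma+\cdot)$ therefore converges locally uniformly on $\mathbb R$ to some $Y_*$. By (4.4) and (4.5),

$$Y_*(t)=\zeta_*e^{\lambda_*t}v_*+O(e^{2\lambda_*t}),\qquad t\to-\infty. \tag{4.6}$$

The same bounds allow dominated convergence in (4.3), which gives

$$Y_*(t)=-\int_{-\infty}^tg_*(Y_*)\,ds+P\int_{-\infty}^{t-\eta_*}g_*(Y_*)\,ds .$$

Here $g_*=\lim g$, and the last term is absent if $\eta_*=\infty$.

Put $y_*=z^*+Y_*$. If $\eta_*=\infty$, then $\dot y_*=-\nabla V_*(y_*)$. If $\eta_*<\infty$, add $\int_{-\infty}^tg_*(Y_*)\,ds$ to the phase-locked solution at $z^*$. The result solves the limiting noiseless system for all $t$, its $y$ variable is $y_*$, and $\mathcal E(-\infty)=c$. By Proposition 3.2 in the second case, and the gradient structure in the first, $V_*(y_*(t))$ is bounded above by a nonincreasing function that is always less than $c$. Also, $y_*$ converges to a critical point if it stays in $\overline D$.

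By (4.6) and the choice of $e$, the path $y_*$ lies in $\mathcal W$ if $\zeta_*<0$. It then converges to $m^*$. If $\zeta_*>0$, it lies in another component of $\{V_*<c\}$. That component has no critical point in $\overline D$, so $y_*$ leaves $\overline D$. In neither case does $y_*$ meet a saddle. Locally uniform convergence now gives (i).

It also shows that $Y/\sigma$ is outside the support of $\chi$ between a fixed time and $T_1$. By (4.4), $Z$ is outside this support after a fixed time. On bounded intervals $Y/\sigma-Z\to0$ by (4.5). This gives (ii).

For (iii), the increments of $\varphi$ are integrals of $h(y)$ plus increments of $\sigma W$, and the latter tend to zero on $[0,2t_\sigma]$. Thus $X_{t_\sigma+t}$ converges to the state of the limiting solution at time $t$. By Proposition 3.2 this state tends to $(m,0)$ as $t\to\infty$. ∎

Apply the same construction to the reversed ring, obtaining $\hat Z,\hat\zeta,\hat v$, and put $Z(-t)=\hat Z(t)$. Give $x$ the measure $e^{-x\cdot V''(z)x/2}dx$. The resulting measure $\mathbb Q$ on paths $Z$ is the stationary measure of Section 2 for the linear system with $h(y)=Ay$ and unit noise.

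Call a path with $\hat\zeta<0<\zeta$ a *transit*, and regard the whole time axis as its interval. Along a transit, $e\cdot Z(t)\to\pm\infty$ as $t\to\pm\infty$.

**Proposition 4.3.** *For small $\sigma$, the intensity of transits under $\mathbb Q$ is*

$$\kappa=\frac{\lambda}{2\pi}\,\frac{(2\pi)^{n/2}}{\sqrt{|\det V''(z)|}} .$$

*Proof.* By (4.4), a time shift by $t$ maps $\xi=(\zeta,\hat\zeta)$ to $(e^{\lambda t}\zeta,e^{-\lambda t}\hat\zeta)$. Mark a transit at the time when $e^{\lambda t}\zeta=1$. The intensity is then
$$\kappa=\mathbb Q(\hat\zeta<0,\ e^{-\lambda}<\zeta\le1).$$
It is finite by Proposition 4.1 with $S=e^\perp$, because $V''(z)$ is positive definite on $e^\perp$.

Given $x$, the vector $\xi$ is Gaussian with mean $Nx$ for some matrix $N$, and its covariance $\Gamma$ does not depend on $x$. The independent contributions of $W$ and $\hat W$ make $\Gamma$ invertible. Thus $(x,\xi)$ has density

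$$\frac1{2\pi\sqrt{\det\Gamma}}\exp\Big(-\tfrac12\big[x\cdot V''(z)x+(\xi-Nx)\cdot\Gamma^{-1}(\xi-Nx)\big]\Big). \tag{4.7}$$

The matrix $Q=V''(z)+N^T\Gamma^{-1}N$ is positive definite. Otherwise the integral of (4.7) over $x$ would diverge for every $\xi$, and $\kappa$ would be infinite. Therefore $\xi$ has density

$$c_0e^{-\xi\cdot\Sigma\xi/2},\qquad c_0=(2\pi)^{n/2-1}(\det\Gamma\,\det Q)^{-1/2},$$

where $\Sigma$ is the Schur complement of $Q$ in the quadratic form in (4.7).

This density is invariant under the area preserving maps above, so the diagonal of $\Sigma$ vanishes. The density is thus $c_0e^{c_1\zeta\hat\zeta}$, and $c_1>0$ because $\kappa<\infty$. Integration gives $\kappa=\lambda c_0/c_1$.

Finally, compute the determinant of the quadratic form in (4.7) in two ways:
$$\frac{\det V''(z)}{\det\Gamma}=\det Q\,\det\Sigma=-c_1^2\det Q .$$
Hence $c_0/c_1=(2\pi)^{n/2-1}|\det V''(z)|^{-1/2}$. ∎

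### 4.3 The Eyring–Kramers law

**Theorem 4.1.** *Assume (H1) and (H2). Then $r\overline T\to1$ as $\sigma\to0$, where $r$ is given by (4.1). The fraction of escapes that pass within $\sqrt\sigma$ of $z_j$ is $r_j/r+o(1)$. If $\eta_*=\infty$, there is no restriction on the rate at which $\eta$ grows.*

*Proof.* Put $\alpha_j=\sigma^ne^{-V(z_j)/\sigma^2}$ and $\alpha=\sum_j\alpha_j$. Below, $\delta_R$ denotes a quantity that tends to zero as $R\to\infty$, uniformly along the sequence.

*Step 1: escapes pass within $O(\sigma)$ of a saddle.* Choose $\rho$ small. Then choose $\rho'\ll\rho$ so that $V_*>c$ on the lateral side of each cylinder

$$\mathcal N_j=\{z_j^*+Y+te_j:\ Y\perp e_j,\ |Y|<\rho/2,\ |t|<\rho'\}.$$

All points of $\partial\mathcal W$ outside these cylinders are regular. Hence $\{y\in\overline D:V_*\le c\}\setminus\bigcup\mathcal N_j$ is a disjoint union of two compact sets. The first is its part in $\overline{\mathcal W}$. This part contains $K$, misses $\partial D$, and touches the cylinders only on the faces $t=-\rho'$. The second touches the cylinders only on the faces $t=\rho'$. By compactness, a splitting with these properties persists when $c$ is replaced by $c+\delta$, for some $\delta>0$.

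An escape therefore either meets $S_0=\{y\in\overline D:V_*\ge c+\delta\}$ or runs through a cylinder from face to face. If it avoids all the closed balls $\overline B(z_j,R\sigma)$, it must meet $S_0$ or one of the sets

$$S_j=\{z_j+Y:\ Y\perp e_j,\ R\sigma\le|Y|\le\rho\}.$$

We have $\pi(S_0^\sigma)=o(\alpha)$. On $S_j^\sigma$, Taylor's formula gives $V(y)-V(z_j)\ge c'|y-z_j|^2-C\sigma^2$ with $c'>0$, so $\pi(S_j^\sigma)\le\delta_R\alpha_j$. An escape starts in $K$, which is outside these neighbourhoods. By Proposition 4.1, the escapes that avoid the balls have intensity at most $(\delta_R+o(1))\alpha$.

*Step 2: a local expression for $\nu$.* Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ for $|x|\le R+1$ and to $0$ for $|x|\ge R+2$. Put $\chi_\sigma(y)=\sum_j\chi((y-z_j)/\sigma)$. For an escape, let $L$ be the integral of $\chi_\sigma(y(t))$ over it. For $\ell>0$ define

$$\nu_{R,\ell}=\mathbb E\left[\frac{\chi_\sigma(y(0))\,1_{\{0\text{ lies in an escape}\}}}{\max(L,\ell)}\right]. \tag{4.8}$$

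By Campbell's formula, this counts each escape with weight $\min(1,L/\ell)$. An escape with $L<\ell$ either avoids the balls, or visits one and spends time less than $\ell$ in its $\sigma$-neighbourhood. Step 1 and the second part of Proposition 4.1 give

$$\nu_{R,\ell}\le\nu\le\nu_{R,\ell}+(\delta_R+C_R\ell+o(1))\,\alpha. \tag{4.9}$$

Every transit of the linear system at $z_j$ meets $e_j^\perp$. The same argument therefore gives $0\le\kappa_j-\kappa_{j,R,\ell}\le\delta_R+C_R\ell$, where

$$\kappa_{j,R,\ell}=\int\frac{\chi(Z(0))\,1_{\{\hat\zeta<0<\zeta\}}}{\max\big(\int_{\mathbb R}\chi(Z)\,dt,\ \ell\big)}\,d\mathbb Q .$$

*Step 3: comparison with the linear system.* In the $j$th term of (4.8), substitute $y(0)=z_j+\sigma x$. For $|x|\le R+2$,

$$\pi(dy)=(1+o(1))\,\alpha_j\,e^{-x\cdot V''(z_j)x/2}dx .$$

Time $0$ lies in an escape exactly when the forward path leaves $D$ before reaching $K$ and the backward path reaches $K$ before leaving $D$. The integrand in (4.8) is bounded by $1/\ell$ and is Lipschitz in $L$. Proposition 4.2, applied in both directions of time, shows that the $j$th term is $\alpha_j(\kappa_{j,R,\ell}+o(1))$.

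Let $\sigma\to0$, then $\ell\to0$, then $R\to\infty$. The $\kappa_j$ have positive finite limits, so

$$\nu=(1+o(1))\sum_j\kappa_j\alpha_j. \tag{4.10}$$

By Proposition 4.2(i), the asymptotics of the $j$th term are unchanged if we count only escapes that stay more than $\sqrt\sigma$ from the other saddles. So the escapes that come within $\sqrt\sigma$ of $z_j$, and of no other saddle, have intensity at least $\kappa_j\alpha_j-o(\alpha)$. These classes are disjoint, and by (4.10) they account for all but $o(\alpha)$ of $\nu$. This proves the claim about fractions.

*Step 4: the numerator.* The numerator in (4.2) lies between $\pi(K)$ and $\pi(D)$. By Laplace's method, both are asymptotic to
$$(2\pi\sigma^2)^{n/2}(\det V''(m))^{-1/2}e^{-V(m)/\sigma^2}.$$
Together with (4.10) and Proposition 4.3, this gives $r\overline T\to1$. ∎

**Remark 4.1.** The diffusion $dy=-\nabla V\,dt+\sqrt2\,\sigma\,dW$, which has no delay, also has the invariant measure $\pi$. Its rate is (4.1) with $\lambda_j$ replaced by the modulus of the negative eigenvalue of $V''(z_j)$ [13]. The two rates agree as $\eta\to\infty$, but not in general. For $n=1$ and $a=h_1'(z)$ the two quantities are $|a|-1/\eta$ and the positive solution of $\lambda=|a|(1-e^{-\lambda\eta})$. Near the saddle-node bifurcation $|a|\eta=1$, the second is asymptotically twice the first.

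### 4.4 Fixed delay

Let $T_D$ be the first time at which $y\notin D$, and let $\mathbf P_X$ denote the law of the solution with initial state $X$.

**Theorem 4.2.** *Let $\eta$ and the $h_i$ be fixed, and assume (H2). There is a ball $\mathcal O$ about the state $(m,0)$ such that, as $\sigma\to0$, uniformly for $X\in\mathcal O$,*

$$\mathbf P_X(rT_D>t)\to e^{-t}\quad\text{for every }t\ge0,\qquad\qquad r\,\mathbf E_XT_D\to1 .$$

*Proof.* We combine loss of memory inside the well, as in [24], with the relation between hitting and return times used in [25].

*Step 1: nearby states.* Let $\|X-X'\|=d$, and choose representing histories whose difference is at most $Cd$. Extend this difference to a function $\phi$ that is linear on $[0,1]$ and zero afterwards. If $\varphi$ is the solution from $X$, then $\varphi+\phi$ solves the equation from $X'$ with an extra adapted drift. This drift is bounded by $Cd$ and vanishes after time $\eta+1$.

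Let $B$ be an event determined by the states after time $\eta+1$. Girsanov's theorem, with the Pinsker and Cauchy–Schwarz inequalities, gives

$$|\mathbf P_X(B)-\mathbf P_{X'}(B)|\le Cd/\sigma,\qquad \mathbf P_X(B)\ge e^{-Cd^2/\sigma^2}\,\mathbf P_{X'}(B)^2. \tag{4.11}$$

*Step 2: loss of memory.* By Proposition 3.1, the linearization at $(m,0)$ decays exponentially on the state space; the simple root $0$ corresponds to the common phase shift. The solution map is $C^1$ in the initial state and the path $\sigma W$.

Hence there are a time $T_0$ and a ball $\mathcal O$ with the following property. If $\sup_{[0,T_0]}|\sigma W|$ is below a fixed threshold, then the time $T_0$ map sends $\mathcal O$ into itself with Lipschitz constant $1/2$, and $y$ stays in $K$ meanwhile. We choose $T_0$ and $\mathcal O$ to work for the reversed ring too.

Drive two solutions from $\mathcal O$ by the same noise. With probability tending to one, after $O(\log(1/\sigma))$ steps they are within $\sigma^2$ of each other, and neither leaves $D$ up to $\eta+1$ time units later. By (4.11), the laws of $T_D$ from any two states of $\mathcal O$ differ by $o(1)$ in total variation. The normalized restriction of $\mu$ to $\{y\in D\}$ gives $\mathcal O$ mass $1-o(1)$. Hence, uniformly in $t$ and in $X\in\mathcal O$,

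$$\mathbf P_X(rT_D>t)=G(t)+o(1),\qquad G(t):=\frac{\mathbb P(y\in D\text{ on }[0,t/r])}{\pi(D)}. \tag{4.12}$$

By Proposition 2.1, the reversed ring satisfies (4.12) with the same $G$.

*Step 3: the limit law.* Let $\mathcal L$ be the length of a sojourn. We know that $\pi(D\setminus K)=o(\pi(D))$ and $\nu\sim r\pi(D)$. Campbell's formula gives

$$1-G(t)=\int_0^t\mathbb P^0(r\mathcal L>s)\,ds+o(1). \tag{4.13}$$

In particular, $|G(t)-G(t')|\le|t-t'|+o(1)$.

Insert the factor $1_{\{r\mathcal L>t\}}$ in (4.8). The result differs from $\nu\,\mathbb P^0(r\mathcal L>t)$ by at most $\nu-\nu_{R,\ell}$. By Proposition 4.2, apart from a contribution $o(\alpha)$, the forward path exits within time $2t_\sigma$, and the reversed state enters $\mathcal O$ within time $2t_\sigma$ without leaving $D$. Since $y\in K$ on $\mathcal O$, the weight in (4.8) is determined by the forward path and by the reversed path up to this entrance.

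Apply the strong Markov property of the reversed ring at the entrance time, together with (4.12) and $rt_\sigma\to0$. The modified expectation equals $G(t)\nu_{R,\ell}+o(\alpha)$. By (4.9), $\mathbb P^0(r\mathcal L>t)=G(t)+o(1)$, locally uniformly in $t$. Now (4.13) and Gronwall's inequality give $G(t)\to e^{-t}$.

*Step 4: the mean.* Start from an arbitrary state. If there is no exit by time $\eta$, then with probability tending to one $X_\eta$ is within $o(1)$ of a fixed compact set, consisting of states with bounded $y$ and uniformly Lipschitz histories.

Fix $\delta>0$. By Proposition 3.2, each noiseless solution from this compact set leaves $\overline D$, enters the interior of $\mathcal O$, or comes to a distance less than $\delta$ from a saddle state $(z_j,0)$. These are open conditions. By compactness, the noisy solution does one of these things within a bounded time, with probability tending to one.

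In the third case we use a limiting solution with $\zeta_*>0$ from the proof of Proposition 4.2. Take a state $X'$ on it that is within $\delta$ of $(z_j,0)$ and from which $\overline D$ is left after a time longer than $\eta+1$. By (4.11), our solution then exits within a bounded time with probability at least $\frac12e^{-4C\delta^2/\sigma^2}$.

Choose $\delta$ with $4C\delta^2<c-V(m)$, and repeat the trial. With probability tending to one, uniformly in the initial state, the solution exits or enters $\mathcal O$ before time $1/r$. Hence
$$\sup_X\mathbf P_X(rT_D>2)\le e^{-1}+o(1).$$
By the Markov property, $rT_D$ has uniformly geometric tails, so its mean converges. ∎

## 5 Application to identical oscillators with large delay

We now take $h_i=h_0(\cdot-\Omega\tau)$ for all $i$, where $h_0=H/\Omega$ is a fixed $2\pi$-periodic $C^2$ function. The phase shift $\Omega\tau$ may vary arbitrarily.

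### 5.1 In-phase and anti-phase solutions

Consider a phase-locked solution for which all the arguments $y_i-\Omega\tau$ equal the same number $p$ modulo $2\pi$. Its frequency deviation is $\omega=h_0(p)$. For $n=2$ the phase difference is $\psi=(y_1-y_2)/2$, so these are exactly the in-phase and anti-phase solutions. When $h_0'(p)>0$, let $q_-<p<q_+$ be the neighbouring solutions of $h_0(q)=\omega$.

**Proposition 5.1.** *Let $\sigma\to0$ and $\sigma\eta\to\infty$. Suppose that $p$ converges to a point at which $h_0'(p)>0$ and $h_0'(q_\pm)<0$. Then*

$$\frac1{\overline T}\sim\frac n{2\pi}\sum_\pm\sqrt{h_0'(p)\,|h_0'(q_\pm)|}\;\exp\left(-\frac1{\sigma^2}\left[\int_p^{q_\pm}(h_0-\omega)+\frac{(q_\pm-p)^2}{2n\eta}\right]\right). \tag{5.1}$$

*Proof.* Subtract the locked solution from $\varphi$. This replaces each $h_i$ by $h_0(p+\cdot)-\omega$, so (H1) holds with $\eta_*=\infty$ and $m^*=0$. With the limiting values of $p$, $q_\pm$ and $\omega$,
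$$V_*(y)=\sum_i\int_p^{p+y_i}(h_0-\omega).$$
Let $c$ be the smaller of the two barriers $\int_p^{q_\pm}(h_0-\omega)$. Then $V_*\ge c$ on the boundary of the cube $(q_--p,q_+-p)^n$. The part of $\{V_*<c\}$ inside the cube is star shaped and satisfies (H2). Its saddles have one coordinate equal to $q_\pm-p$, for a sign at which the barrier is $c$, and all other coordinates zero.

At such a saddle, $\lambda\sim|h_0'(q_\pm)|$, and the ratio of determinants in (4.1) is asymptotic to $h_0'(p)/|h_0'(q_\pm)|$. The quadratic term of $V$ moves the saddle by $O(1/\eta)$. Hence $V(z)-V(m)$ equals the bracket in (5.1) up to $O(\eta^{-2})=o(\sigma^2)$. If the limiting barriers differ, the extra term in (5.1) is negligible. Theorem 4.1 gives the result. ∎

**Remark 5.1.** For $n=2$, the phase difference at these saddles differs from that of the stable solution by $\pm(q_\pm-p)/2+o(1)$, and $0<|q_\pm-p|<2\pi$. Thus the unstable out-of-phase solutions of [1] have a dynamical role: under the assumptions above, all but a vanishing fraction of escapes pass through one of them.

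### 5.2 Morris–Lecar oscillators with diffusive coupling

Take $n=2$ and the four mode interaction function $H_{II}$ of [1]. It has mean $a_0=0.6271561$, and $\Omega=0.455$. Its first harmonic has amplitude at least $1.678$. The sum of the other harmonics is bounded by $0.107$, and the derivative of this sum is bounded by $0.226$.

Suppose that $|\Omega\omega-a_0|\le1.5$. At a solution of $H_{II}=\Omega\omega$, the first harmonic has modulus at most $1.607$. This confines the solution to two arcs, on which
$$|H_{II}'|\ge\sqrt{1.678^2-1.607^2}-0.226>0 .$$
There are therefore exactly two solutions per period, and both are simple. Proposition 5.1 applies throughout this range of $\omega$, which includes all the values listed in [1, Table 2].

At $\omega=a_0/\Omega\approx1.38$ the two barriers are equal. There $p\approx0.38$ and $q_+\approx3.40$, with $H_{II}'(p)\approx1.73$ and $H_{II}'(q_\pm)\approx-1.68$. If $\sigma^2\eta\to\infty$ and $\omega-a_0/\Omega=o(\sigma^2)$, then (5.1) becomes
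$$\overline T\sim C_{II}\,e^{B_{II}/\sigma^2},\qquad C_{II}\approx0.42,\quad B_{II}\approx7.4 .$$

### 5.3 Phase diffusion

We now fix $\sigma$, take the phases modulo $2\pi$, and normalize $\mathbb P$. Let $\langle\cdot\rangle$ denote the average over a period. Put $\bar h=\langle h_1\rangle$ and $u(x)=\int_0^x(h_1-\bar h)$. By (2.2), the stationary density of $y$ is proportional to

$$\exp\Big(-\frac{n\eta\,(\omega(y)-\bar h)^2}{2\sigma^2}\Big)\prod_ie^{-u(y_i)/\sigma^2}. \tag{5.2}$$

The frequency deviation thus has a Gaussian envelope, centred at the mean of the interaction function, with width $\sigma/\sqrt{n\eta}$. The envelope multiplies a factor of period $2\pi/(n\eta)$ in $\omega$. This agrees with the square root law found in [6].

Define the phase diffusion constant of the stationary process by
$$d_{\rm ph}=\liminf_{t\to\infty}\frac1t\operatorname{Var}\big(\varphi_1(t)-\varphi_1(0)\big).$$
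Linearizing about a locked solution of Section 5.1, as is done in [8] for $n=1$, gives the value $\sigma^2/\big(n(1+\eta h_0'(p))^2\big)$. This tends to zero as $\eta\to\infty$.

**Theorem 5.1.** *For identical oscillators with a periodic interaction function and fixed $\sigma>0$,*

$$\liminf_{\eta\to\infty}d_{\rm ph}\ \ge\ \frac{\sigma^2}{n}\,\big\langle e^{u/\sigma^2}\big\rangle\big\langle e^{-u/\sigma^2}\big\rangle .$$

*The right side does not depend on the phase shift, and the bound is uniform in it.*

*Proof.* We use the Cramér–Rao inequality on path space, as in [26]. Let $g=e^{u/\sigma^2}$, and replace each $h_i$ by $h_i+\theta g$. Let $\bar\omega(\theta)$ be the stationary mean of $\omega(y)$ for the perturbed system. Since $\beta$ is centred, the increment of $\varphi_1$ over a delay interval has mean $\eta\bar\omega(\theta)$. By stationarity, $\varphi_1(t)-\varphi_1(0)$ has mean $t\bar\omega(\theta)$.

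By Proposition 2.1 and Girsanov's theorem, the perturbed stationary law on $[-\eta,t]$ has an explicit density with respect to the unperturbed one. This density is differentiable in $L^2$ at $\theta=0$, with derivative
$$\Psi(y(0))+\frac1\sigma\sum_i\int_0^tg(y_i)\,dW_i ,$$
where $\Psi$ is centred, square integrable and independent of $t$. Differentiate the mean increment, apply Cauchy–Schwarz, and let $t\to\infty$. This gives

$$d_{\rm ph}\ge\frac{\sigma^2\,\bar\omega'(0)^2}{n\,\mathbb E\,g(y_1)^2}. \tag{5.3}$$

Let $\vartheta$ be the $2\pi$-periodization of the centred Gaussian density of variance $n\eta\sigma^2$. Then $\vartheta-1/(2\pi)$, $\vartheta'$ and $\vartheta''$ are $O(e^{-n\eta\sigma^2/2})$. Put $\varrho(y)=\prod_ie^{-u(y_i)/\sigma^2}$. By (5.2), the law of $y$ on the torus has density proportional to $\varrho(y)\,\vartheta(\mathbf 1\cdot y+n\eta\bar h)$, and

$$\bar\omega(0)=\bar h+\sigma^2\,\frac{\int_{\mathbb T^n}\varrho(y)\,\vartheta'(\mathbf 1\cdot y+n\eta\bar h)\,dy}{\int_{\mathbb T^n}\varrho(y)\,\vartheta(\mathbf 1\cdot y+n\eta\bar h)\,dy}.$$

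The same formula holds for each $\theta$, with the perturbed $\bar h$ and $u$. Differentiating it gives $\bar\omega'(0)=\langle g\rangle+O(\eta e^{-n\eta\sigma^2/2})$. Also $\mathbb E\,g(y_1)^2=\langle e^{u/\sigma^2}\rangle/\langle e^{-u/\sigma^2}\rangle+o(1)$. Both estimates are uniform in the phase shift. Substitute them in (5.3). ∎

**Remark 5.2.** If $H$ is not constant, the bound exceeds $\sigma^2/n$. It is then of exponential order $e^{(\max u-\min u)/\sigma^2}$ for weak noise. For $n=1$, a sufficiently long delayed feedback therefore gives a larger phase diffusion constant than no feedback at all.

## 6 Conclusions

We have shown that the quantities in the linear analysis of [1] also determine how long phase locking lasts in the presence of noise. The phase-locked solutions are the critical points of $V$, and their numbers of unstable roots are Morse indices. Under (H1) and (H2), the solutions of index one on the rim of a well are the routes of escape. Their values of $V$ give the exponent of the mean residence time, and their positive characteristic roots give its prefactor. The formula remains valid however fast the delay grows. For identical oscillators with large delay it confirms the Kramers picture of [6], and for finite delay it differs from the prediction of the gradient diffusion with the same stationary density.

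There are several limits to these results. We take the noisy phase model as given and do not derive it from a noisy limit cycle model. The stationary law relies on the ring structure and on equal noise strengths. The result that is uniform in the delay concerns the stationary mean residence time; the exponential law and the mean exit time from a prescribed history are proved only for fixed parameters. Theorem 5.1 is a lower bound, and we have no matching upper bound. The most natural next case is that of networks in which an oscillator receives several delayed inputs.

## Appendix: Time reversal

*Proof of Proposition 2.1.* For a compact interval $I$, define a measure $\mathfrak m_I$ on continuous paths $I\to\mathbb R^n$ modulo a common phase shift. Under $\mathfrak m_I$, the increments are those of $\sigma$ times a Brownian motion, and the value at one time has Lebesgue measure on $\mathbb R^n/\mathbb R\mathbf 1$. The choice of that time does not matter.

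Take $I=[-\eta,0]$ and put $w(s)=\varphi(s)-\varphi(0)$. Then
$$y(0)=Pw(-\eta)+(P-I)\varphi(0).$$
The map $P-I$ is a bijection from $\mathbb R^n/\mathbb R\mathbf 1$ onto $\mathbf 1^\perp$. Given $w$, the vector $y(0)$ therefore has Lebesgue measure on the hyperplane $\mathbf 1\cdot y=\mathbf 1\cdot w(-\eta)$. The variable $\mathbf 1\cdot w(-\eta)$ is centred Gaussian with variance $n\eta\sigma^2$. It is independent of $b_0$, which has the law of $\sigma\beta$. Thus, after a choice of constant,

$$\mu=e^{-U(y(0))/\sigma^2}\,\mathfrak m_{[-\eta,0]}. \tag{A.1}$$

The drift has at most linear growth, so Girsanov's formula applies [27, Corollary 3.5.16]. The solution started from $\mu$ has density $e^{\mathcal A/\sigma^2}$ with respect to $\mathfrak m_{[-\eta,T]}$, where

$$\mathcal A=-U(y(0))+\int_0^th(y)\cdot d\varphi-\frac12\int_0^T|h(y)|^2dt. \tag{A.2}$$

The map $\varphi\mapsto\hat\varphi$ preserves $\mathfrak m_{[-\eta,T]}$, and
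$$\hat y(t)=P^{-1}\hat\varphi(t-\eta)-\hat\varphi(t)=y(T-t).$$

Put $\xi(t)=P\varphi(t-\eta)$, so that $y=\xi-\varphi$ and $\hat\varphi(t)=-\xi(T-t)$. Take a dyadic partition $(t_k)$ of $[s,t]\subset[0,T]$, and write $y_k=y(t_k)$. Let $\delta\xi$ and $\delta\varphi$ be the increments over $[t_k,t_{k+1}]$. For $F\in C^2$, Taylor's formula gives

$$\begin{aligned}F(y_{k+1})-F(y_k)={}&\nabla F(y_{k+1})\cdot\delta\xi-\nabla F(y_k)\cdot\delta\varphi\\&-\tfrac12\big[\delta\xi\cdot F''(y_k)\,\delta\xi-\delta\varphi\cdot F''(y_k)\,\delta\varphi\big]+o(|\delta\xi|^2+|\delta\varphi|^2).\end{aligned}$$

Along dyadic partitions, $\xi$ and $\varphi$ both have quadratic covariation $\sigma^2I\,dt$ almost everywhere. The sum of the terms in the second line therefore tends to zero. The sums of the terms in the first line converge to Itô integrals, for $\hat\varphi$ and for $\varphi$ respectively. Hence

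$$F(y(t))-F(y(s))=\int_{T-t}^{T-s}\nabla F(\hat y)\cdot d\hat\varphi-\int_s^t\nabla F(y)\cdot d\varphi. \tag{A.3}$$

By continuity this holds for all $s$ and $t$ simultaneously, almost everywhere.

Take $F=U$ and $[s,t]=[0,T]$. Then (A.2) becomes

$$\mathcal A=-U(\hat y(0))+\int_0^Th(\hat y)\cdot d\hat\varphi-\frac12\int_0^T|h(\hat y)|^2dt .$$

This is (A.2) for the reversed ring, which proves (i). The initial history of $\hat\varphi$ is the reflection of the final history of $\varphi$. By (A.1), $X_T$ therefore has distribution $\mu$.

Finally, substitute $d\varphi=h(y)\,dt+\sigma\,dW$ and $d\hat\varphi=h(\hat y)\,dt+\sigma\,d\hat W$ in (A.3). The two drift integrals cancel, and (2.3) follows. ∎
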